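\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.15in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{B.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{{\sf E}}
\newcommand{\HH}{{\mathscr H}}
\newcommand{\MM}{{\mathcal M}}
\newcommand{\op}{{\rm O}}
\newcommand{\hs}{{\rm S}}
\newcommand{\ev}{{\rm e}}
\newcommand{\od}{{\rm o}}
\allowdisplaybreaks

\begin{document}

\title{A One-Third Threshold for Identification and Covariance Estimation in Fully Functional Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract}
\medskip

In the fully functional factor model, $N$ curve-valued time series load on an infinite-dimensional latent curve through linear operators. We ask when the covariance of the observations determines its common and idiosyncratic parts. With finitely many scalar factors and mutually uncorrelated idiosyncratic components, three series with injective loadings suffice. We show that with a functional factor no finite number of such series suffices in general, and we locate the boundary. Let $S_i$ be the Gram operator of the standardised loadings of series $i$, and call the loadings $\beta$-pervasive if $S_i\preceq M^2S_j^\beta$ for all $i,j$. For every $N\geq3$, the class of $\beta$-pervasive models with uncorrelated idiosyncratic components is identified if and only if $\beta\geq1/3$. The threshold is the same under idiosyncratic correlation with an unknown sparsity pattern, if $N$ is at least four times the row sparsity. For $\beta>1/3$ we give a closed-form estimator which needs no sieve, no factor number and no knowledge of $\beta$. For fixed $N$ and $T$ weakly dependent observations, its operator-norm error is of order at most $T^{-(3\beta-1)/(2+2\beta)}$. For $1/3<\beta<1$ and independent Gaussian observations, this rate is minimax up to a logarithmic factor, and its exponent remains optimal when $\log N=o(\log T)$.

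\medskip
\noindent{\em Keywords}: Covariance operator, functional factor model, functional time series, identification, ill-posed problem, minimax rate, three-indicator rule.

\section{Introduction}\label{sec1}

Factor models describe the covariance of a panel of time series as the sum of a common part and an idiosyncratic part. Before either part can be estimated, the sum must determine them. There are two classical reasons why it does. The first is algebraic and needs only three blocks of variables, each of which responds to every factor (Spearman, 1904; Anderson and Rubin, 1956). The second is diversification over a growing cross-section (Chamberlain and Rothschild, 1983), which underlies the principal component methods of Bai and Ng (2002) and Fan, Liao and Mincheva (2013). Both arguments were developed for finitely many scalar factors.

For panels of curves, Hallin, Nisol and Tavakoli (2023) and Tavakoli, Nisol and Hallin (2023) study finitely many scalar factors with functional loadings. Guo et al.\ (2025) and Mishra, Tan and Hsing (2026) study functional factors with scalar loadings. In each case one side of the factorisation is finite-dimensional. Leng, Li, Shang and Xia (2024), henceforth LLSX, remove this restriction. In their fully functional model the factors are curves and the loadings are operators.

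LLSX regard direct estimation of this latent structure as infeasible. They approximate the factor by $q$ sieve coefficients and apply principal components, which leaves a sieve error and a power of $N^{-1}$ in their bounds. Their proofs also keep the $q$-th eigenvalue of the common covariance of order $N$. If the curves have bounded variance, only boundedly many eigenvalues can exceed a given multiple of $N$, so this argument does not reach a factor of infinite dimension. Li, Qiao and Wang (2023, Remark 2.5) discuss the same model and set it aside in favour of the two simpler ones. To our knowledge, it has not been determined when the fully functional model is identified, or how accurately it can be estimated from a given number of series.

In this paper we answer both questions on a natural regularity scale. Roughly speaking, the loadings are $\beta$-pervasive if a standardised direction of the factor which moves one series by an amount $s$ moves every series by at least a multiple of $s^{1/\beta}$. The precise definition is a H\"older source condition between the loading operators. For a finite-dimensional factor with injective loadings it always holds with $\beta=1$. Our results, stated here for mutually uncorrelated idiosyncratic components and $N\geq3$, are as follows.

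First, the class of $\beta$-pervasive models is identified if and only if $\beta\geq1/3$. The threshold does not depend on $N$. At or above it three series are enough. Below it, for every $N$, there are two Gaussian models with injective integral operators as loadings which have the same distribution and different common covariances.

Second, the failure below the threshold is not confined to isolated examples. If the constant in the source condition is unrestricted, any two positive semi-definite decompositions of a covariance operator, with block diagonal idiosyncratic parts, can be approximated by two observationally equivalent $\beta$-pervasive models.

Third, above the threshold the model can be estimated directly. For fixed $N$, a regularised version of Spearman's formula attains the rate $T^{-(3\beta-1)/(2+2\beta)}$ under weak serial dependence, with a regularisation parameter that does not involve $\beta$. At $\beta=1$ this is the parametric rate. For $1/3<\beta<1$ and Gaussian data, no estimator improves on it by more than a logarithmic factor in the minimax sense. The identification result and the error bound extend to sparse idiosyncratic correlation with unknown support.

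Our estimator combines two known ideas: the use of some indicators as instruments for others (Madansky, 1964), and Tikhonov regularisation of an instrumental equation (Hall and Horowitz, 2005; Darolles et al., 2011). That literature assumes that the instrumental equation has a solution, as does the related proxy-variable approach of Miao, Geng and Tchetgen Tchetgen (2018). In our model this is guaranteed when $\beta=1$. For $\beta<1$ there need be no solution, and the regularised solutions may diverge. The positive part of our theorem says that the covariance computed from them nevertheless converges when $\beta\geq1/3$. The negative part uses an iteration in which each correction creates a smaller error, in the spirit of Nash (1954). The same exponent separates rigidity from flexibility in Onsager's conjecture (Constantin, E and Titi, 1994; Isett, 2018), but we use no result from that theory.

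Section \ref{sec2} sets out the model and Section \ref{sec3} the estimator. Section \ref{sec4} contains the assumptions and the theorems, and Section \ref{sec5} concludes. The theorems are proved in Appendix A from three lemmas in Appendix B. Appendix C lists the standard facts that we use. We write $\|\cdot\|$ for the norm of a Hilbert space, $A^*$ for an adjoint, and $\|\cdot\|_\op$ and $\|\cdot\|_\hs$ for the operator and Hilbert--Schmidt norms. For a matrix of operators, $\|C\|_{\max}=\max_{i,j}\|C_{ij}\|_\op$. The relation $A\preceq B$ means that $B-A$ is positive semi-definite.

\section{Fully functional factor models}\label{sec2}

Let $\HH_1,\dots,\HH_N$ be spaces of square-integrable functions on intervals, which may differ, and let $\HH_X$ be their direct sum. The model of LLSX is
\begin{equation}\label{model}
X_{it}=\chi_{it}+\varepsilon_{it},\qquad \chi_{it}=B_iF_t,\qquad i=1,\dots,N,\quad t=1,\dots,T.
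\end{equation}
The factor $F_t$ takes values in a separable Hilbert space $\HH_F$ and has a trace-class covariance operator $C_F$. Several functional factors can be stacked into one. Each loading $B_i:\HH_F\to\HH_i$ is a bounded linear operator, and $F_t$ is uncorrelated with $\varepsilon_t=(\varepsilon_{1t},\dots,\varepsilon_{Nt})$. Define the standardised loadings and their Gram operators by
\[
\Lambda_i=B_iC_F^{1/2},\qquad S_i=\Lambda_i^*\Lambda_i .
\]
The $N\times N$ matrices of covariance operators of $X_t$, $\chi_t$ and $\varepsilon_t$ then satisfy
\begin{equation}\label{decomp}
C_X=C_\chi+C_\varepsilon,\qquad C_{\chi,ij}=\Lambda_i\Lambda_j^* .
\end{equation}
The model is called {\em exact} if $C_\varepsilon$ is block diagonal.

Any Hilbert--Schmidt operators $\Lambda_1,\dots,\Lambda_N$ on a common domain arise in this way: take $C_F=\sum_iS_i$ and apply fact (C1) of Appendix C. Conversely, $C_\chi$ determines the stacked operator $\Lambda:\HH_F\to\HH_X$ up to a partial isometry of the factor space, which is the usual rotation indeterminacy. We therefore take $(C_\chi,C_\varepsilon)$ as the parameter. Each parameter value is realised by Gaussian curves that are independent over $t$, and the distribution of these data depends only on $C_X$.

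\section{Estimation methodology}\label{sec3}

For one scalar factor and three scalar series, Spearman's formula is $C_{\chi,11}=C_{X,12}C_{X,32}^{-1}C_{X,31}$. For curves, $C_{X,32}$ is compact and the product may be undefined, so we regularise it. Let $\widehat C_{ij}h=T^{-1}\sum_t\langle X_{jt},h\rangle X_{it}$ be the sample covariance operators. For $\delta\in(0,1]$ and auxiliary series $k,l$, put
\begin{equation}\label{est}
\widetilde C^{\,kl}_{\chi,ij}=\widehat C_{ik}\left(\widehat C_{lk}^*\widehat C_{lk}+\delta^2I\right)^{-1}\widehat C_{lk}^*\widehat C_{lj}.
\end{equation}
Here series $k$ stands in for the factor and series $l$ is its instrument.

For an exact model with $N\geq3$, set $\widetilde C_{\chi,ij}=\widehat C_{ij}$ for $i\neq j$. Set $\widetilde C_{\chi,ii}=\widetilde C^{\,kl}_{\chi,ii}$, with any $k,l$ such that $i,k,l$ are distinct.

If $C_\varepsilon$ is sparse with unknown support, some pairs $(k,l)$ are contaminated by idiosyncratic correlation. We then use the median device of Nemirovsky and Yudin (1983). For each $(i,j)$, compute the $N^2$ candidates (\ref{est}). Around each candidate take the smallest closed operator-norm ball containing more than half of the candidates. Let $\widetilde C_{\chi,ij}$ be a candidate whose ball has the least radius.

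In both cases we set $\widetilde C_\varepsilon=\widehat C-\widetilde C_\chi$. The parameter $\delta$ should have the order of the sampling error
\[
\widehat\delta=\|\widehat C-C_X\|_{\max}.
\]
For fixed $N$ we simply take $\delta=T^{-1/2}$.

\section{Identification and large sample theory}\label{sec4}

\subsection{Regularity conditions}

\begin{assumption}\label{ass1}
(i) The process $\{(F_t,\varepsilon_t)\}$ is stationary with mean zero, $F_t$ is uncorrelated with $\varepsilon_t$, and $\E\|X_{it}\|^2\leq1$ for all $i$.

(ii) For an integer $\varpi\geq1$, each row of $C_\varepsilon$ has at most $\varpi-1$ non-zero off-diagonal entries.
\end{assumption}

\begin{assumption}\label{ass2}
The loadings are $\beta$-pervasive with constant $M$, where $0<\beta\leq1$ and $M\geq1$. That is,
\begin{equation}\label{perv}
S_i\preceq M^2S_j^{\beta}\qquad\text{for all } 1\leq i,j\leq N.
\end{equation}
\end{assumption}

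Let $\MM(\beta,M,\varpi)$ be the set of pairs $(C_\chi,C_\varepsilon)$ arising from models which satisfy both assumptions. Since $\|S_j\|_\op\leq1$, this set grows as $\beta$ decreases. Exact models correspond to $\varpi=1$.

\begin{remark}
The variance bound in Assumption \ref{ass1} fixes the units. Assumption \ref{ass2} is a property of $C_\chi$ alone. By (C1), it places the range of $\Lambda_i^*$ in that of $S_j^{\beta/2}$, which is the H\"older source condition of regularisation theory (Engl, Hanke and Neubauer, 1996). By (C2) it implies
\begin{equation}\label{holder}
\|\Lambda_if\|\leq M\|\Lambda_jf\|^{\beta}\|f\|^{1-\beta},\qquad f\in\HH_F,
\end{equation}
which is the description given in the introduction. It imposes no eigengap, no rate of eigenvalue decay and no common eigenfunctions.

Suppose, for example, that $c_1Q^{s_2}\preceq S_i\preceq c_2Q^{s_1}$ for a positive operator $Q$, positive constants $c_1,c_2$ and $0<s_1\leq s_2$. Then (\ref{perv}) holds with $\beta=s_1/s_2$ by (C3). In this case $\beta\geq1/3$ means that the smoothing orders differ by a factor of at most three.

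Assumption \ref{ass2} requires each series to respond to every direction of the factor that affects the panel. If this is true only of prespecified groups of series, each group may be stacked and treated as one series. The models of Tavakoli, Nisol and Hallin (2023) and Guo et al.\ (2025) then have $\beta=1$, provided that the loadings of every group have full column rank.
\end{remark}

\subsection{Identification}

Define the identification gap
\[
{\cal G}_N=\sup\left\{\|C_\chi-C_\chi'\|_{\max}:\ C_\chi+C_\varepsilon=C_\chi'+C_\varepsilon'\right\},
\]
where both pairs range over $\MM(\beta,M,\varpi)$. The class is identified if ${\cal G}_N=0$.

\begin{theorem}\label{thm1}
Let $0<\beta\leq1$, $M\geq1$ and $N\geq4\varpi-1$. For exact models, the last condition is $N\geq3$.

(i) If $\beta\geq1/3$, then ${\cal G}_N=0$.

(ii) If $\beta<1/3$, then ${\cal G}_N\geq N^{-A}$ for a finite constant $A$ depending only on $\beta$. This bound is witnessed by two exact models, each with one functional factor and with injective integral operators as loadings.
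\end{theorem}

The next theorem describes the extent of the failure when $M$ is unrestricted.

\begin{theorem}\label{thm2}
Let $0<\beta<1/3$ and $N\geq3$. Suppose that $C_\chi+C_\varepsilon=C_\chi'+C_\varepsilon'$, where the four operators are positive semi-definite and trace class on $\HH_X$, and $C_\varepsilon,C_\varepsilon'$ are block diagonal. For every $\epsilon>0$ there are two exact models with the following properties. They have the same covariance $C_X$. Their loadings are injective integral operators and are $\beta$-pervasive with some finite constant. Their common and idiosyncratic covariances are within $\epsilon$, in trace norm, of $(C_\chi,C_\varepsilon)$ and $(C_\chi',C_\varepsilon')$, respectively.
\end{theorem}

\begin{remark}
Take a block diagonal covariance with non-zero blocks, and regard it once as wholly common and once as wholly idiosyncratic. Theorem \ref{thm2} then yields, for any $N\geq3$, one Gaussian distribution with two exact factor representations, both having injective loadings. The factor explains more than $99\%$ of the variance of every series in the first, and less than $1\%$ in the second. By Theorem \ref{thm1}(i) with $\beta=1$, two finite-dimensional factors with injective loadings cannot disagree at all.
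\end{remark}

\subsection{Convergence properties}

For $1/3<\beta\leq1$, write
\[
\nu=\frac{3\beta-1}{1+\beta}\in(0,1].
\]

\begin{theorem}\label{thm3}
Suppose that Assumptions \ref{ass1} and \ref{ass2} hold with $\beta>1/3$. Use the estimator for exact models if $\varpi=1$ and $N\geq3$, or the median estimator if $N>6\varpi$. For every $\delta\in(0,1]$ and every realisation of the data,
\begin{equation}\label{upper}
\max\left\{\|\widetilde C_\chi-C_\chi\|_{\max},\ \|\widetilde C_\varepsilon-C_\varepsilon\|_{\max}\right\}\leq49M^4\max\{1,\widehat\delta/\delta\}^2\,\delta^{\nu}.
\end{equation}
In particular, for fixed $M$, both errors are $O_P(\delta^\nu)$ whenever $\widehat\delta=O_P(\delta)$.
\end{theorem}

\begin{remark}
Serial dependence and the dimension enter (\ref{upper}) only through $\widehat\delta$. For fixed $N$ and $L^4$-$m$-approximable curves, $\E\widehat\delta^{\,2}=O(T^{-1})$ by Theorem 3.1 of H\"ormann and Kokoszka (2010). The choice $\delta=T^{-1/2}$ then gives an expected error of $O(T^{-\nu/2})$.

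For large $N$, suppose that the curves have uniformly sub-Gaussian norms and that all pairs of series have $\tau$-mixing coefficients at most $c_1\exp(-c_2n^{b})$. If $[\log(NT)]^{3+1/b}=o(T)$, Lemma B.5 of LLSX, applied to $X_{it}$, gives $\widehat\delta=O_P(\delta)$ with $\delta=T^{-1/2}[\log(NT)]^{1/2+1/(2b)}$. The resulting bound has no sieve error and no term in $N^{-1}$.
\end{remark}

\begin{remark}
Let $\eta$ be any number at least as large as the right side of (\ref{upper}). Setting to zero the entries of $\widetilde C_\varepsilon$ with norm at most $\eta$ gives a maximal row sum of errors of at most $2\varpi\eta$. The loading operators can be estimated too. Up to rotation they are the rows of $C_\chi^{1/2}$. By (C3), the square root of the positive part of $(\widetilde C_\chi+\widetilde C_\chi^*)/2$ is within $(2N\eta)^{1/2}$ of $C_\chi^{1/2}$ in operator norm.
\end{remark}

To assess optimality, let
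\[
{\cal R}_{N,T}=\inf_{\check C}\ \sup_{\MM(\beta,M,1)}\E\|\check C-C_\chi\|_{\max},
\]
where the infimum is over all estimators based on $T$ independent Gaussian observations.

\begin{theorem}\label{thm4}
Fix $1/3<\beta<1$ and $M\geq1$.

(i) For fixed $N\geq3$ there is a constant $A=A(\beta,M,N)$ such that, for all large $T$,
\[
T^{-\nu/2}(\log T)^{-A}\leq{\cal R}_{N,T}\leq A\,T^{-\nu/2}.
\]

(ii) If $N\geq3$ and $\log N=o(\log T)$, then ${\cal R}_{N,T}=T^{-\nu/2+o(1)}$.

The same statements hold for the estimation of $C_\varepsilon$.
\end{theorem}

\begin{remark}
The classes are nested, so no polynomial rate holds uniformly at $\beta=1/3$ for fixed $N$, although that class is identified. The lower bound in (i) uses factors whose dimension is at most a power of $\log T$. The loss of the parametric rate therefore already occurs with a slowly diverging number of scalar factors and no sieve error.
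\end{remark}

Our last result adapts the diversification argument of Chamberlain and Rothschild (1983). It shows what a large cross-section contributes on either side of the threshold.

\begin{prop}\label{prop5}
Let $0<\beta<1$ and $0\leq\delta\leq1$. If two members of $\MM(\beta,M,\varpi)$ satisfy $\|C_X-C_X'\|_{\max}\leq\delta$, then
\[
\|C_\chi-C_\chi'\|_{\max}\leq A\left\{(\varpi/N)^{\beta/(1-\beta)}+\delta^\beta\right\},
\]
where $A$ depends only on $\beta$ and $M$.
\end{prop}

\begin{remark}
For fixed $M$ and $\varpi$, Theorem \ref{thm1} and Proposition \ref{prop5} give a dichotomy. If $\beta\geq1/3$ the gap is zero. If $\beta<1/3$ it lies between two negative powers of $N$, up to constants. In the second case, a term that is polynomial in $N^{-1}$ must appear in any error bound valid over the class, however long the time series.
\end{remark}

\section{Conclusion}\label{sec5}

The three-indicator rule extends to the class of $\beta$-pervasive fully functional factor models exactly when $\beta\geq1/3$. Above this value the common and idiosyncratic covariances can be estimated in closed form, at a nearly minimax rate for fixed $N$. Below it no finite panel identifies the class. We have not removed the logarithmic factor in Theorem \ref{thm4}, nor found the exact dependence on $N$ of the gap or of the risk in polynomially large panels. Our upper bounds use the operator norm and exact sparsity, whereas LLSX work with the Hilbert--Schmidt norm and approximate sparsity. Our lower bounds apply to the Hilbert--Schmidt norm as well.

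\section*{Appendix A: Proofs of the main results}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

The positive results follow from Lemma \ref{le1}. The negative results use the construction (\ref{scales})--(\ref{models}), whose properties are given in Lemma \ref{le2}. For $\gamma\neq1$, the recursion (\ref{scales}) has the solution
\begin{equation}\label{solve}
\rho_n=\rho_*(\sigma/\rho_*)^{\gamma^n},\qquad\rho_*=(8N)^{1/(2-2\gamma)},\qquad\gamma=\frac{\alpha-1}{2}.
\end{equation}
If $\alpha>3$ and $\sigma<\rho_*$, then $\rho_n$ decreases to zero and the construction can be continued indefinitely. If $\alpha<3$, then $\rho_n$ increases to $\rho_*>1$ and the construction must stop.

\medskip
\noindent{\bf Proof of Theorem \ref{thm1}}. (i) Take two members of the class with the same $C_X$. Call two indices linked if they are equal, or if the corresponding idiosyncratic covariance is non-zero in either model. Each index is linked to at most $2\varpi-1$ indices. Given $i,j$, choose $k$ not linked to $i$. Then choose $l$ linked to neither $k$ nor $j$, which is possible because $N>4\varpi-2$.

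In both models the entries $(i,k)$, $(l,k)$ and $(l,j)$ of $C_\chi$ equal those of $C_X$. By Lemma \ref{le1}(ii), in both models
\[
C_{\chi,ij}h=\lim_{\delta\downarrow0}C_{X,ik}\left(C_{X,lk}^*C_{X,lk}+\delta^2I\right)^{-1}C_{X,lk}^*C_{X,lj}h,\qquad h\in\HH_j.
\]
The right side depends only on $C_X$.

(ii) Let $\beta_0=(\beta+1/3)/2$ and $\alpha=1/\beta_0>3$. Put $\sigma=\min\{\rho_*/2,1/(4N)\}$. By (\ref{solve}), $K=\infty$ is admissible and $\rho_n\to0$. Run the construction from the basic seed. Since $\Gamma_i\Gamma_j^*=0$ for $i\neq j$, Lemma \ref{le2}(ii) shows that $L^\ev$ and $L^\od$ agree off the diagonal. Hence the two pairs
\[
\left(L^\ev,\ {\rm diag}(L^\od_{ii})\right)\qquad\text{and}\qquad\left(L^\od,\ {\rm diag}(L^\ev_{ii})\right)
\]
have the same sum. By Lemma \ref{le2}(i), each diagonal block of this sum has trace at most $10N\sigma^2\leq1$, and $\|L^\ev_{11}-L^\od_{11}\|_\op\geq\sigma^2/2$.

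By Lemmas \ref{le2}(iii) and \ref{le3}, both sets of loadings are $\beta$-pervasive with constant $A_1\sqrt N$, where $A_1\geq1$ depends only on $\beta$. Multiply all curves by $c=(A_1\sqrt N)^{-1/(1-\beta)}$. By Lemma \ref{le3}, both pairs now belong to $\MM(\beta,1,1)\subset\MM(\beta,M,\varpi)$. Thus ${\cal G}_N\geq c^2\sigma^2/2\geq N^{-A}$. The loadings have the stated form by Lemma \ref{le2}(iv).\hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Theorem \ref{thm2}}. By scaling, assume that $\|C_\chi+C_\varepsilon\|_\op\leq1$. Choose a block diagonal orthogonal projection $P={\rm diag}(P_i)$ of finite rank such that $PC_\chi P$ and $PC_\chi'P$ are close to $C_\chi$ and $C_\chi'$ in trace norm. Let $E_0$ be the range of $P$. Let $\Gamma_i$ and $\Gamma_i'$ be the rows of $(PC_\chi P)^{1/2}$ and $(PC_\chi'P)^{1/2}$, restricted to $E_0$. Then $\Gamma_i\Gamma_j^*=\Gamma_i'\Gamma_j'^*$ for $i\neq j$.

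Take $\alpha$ as in the preceding proof, $K=\infty$ and $\sigma$ small. Run the construction from both seeds, marking the second run with primes. For each $i$, choose all the isometries of both runs to have mutually orthogonal ranges, orthogonal also to the range of $P_i$. On direct sums of the factor spaces, define
\[
\Lambda_i^{(1)}(f,f')=\sigma^{-1}\left(\Lambda_i^\ev f+\Lambda_i^{\od\prime}f'\right),\qquad
\Lambda_i^{(2)}(f',f)=\sigma^{-1}\left(\Lambda_i^{\ev\prime}f'+\Lambda_i^{\od}f\right),
\]
and let $L^{(1)},L^{(2)}$ be the corresponding common covariances. For $i\neq j$, Lemma \ref{le2}(ii) gives
\[
L^{(1)}_{ij}-L^{(2)}_{ij}=\Gamma_i\Gamma_j^*-\Gamma_i'\Gamma_j'^*=0.
\]
The projection $\Pi_j$ of either run annihilates the loadings of the other run. We may therefore apply Lemma \ref{le2}(iii) and (iv) to each summand separately. This shows that both models satisfy (\ref{holder}) with exponent $1/\alpha>\beta$ and a finite constant, and have injective integral loadings. They are $\beta$-pervasive by Lemma \ref{le3}, applied after rescaling.

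As $\sigma\to0$ we have $a_0^\alpha/\sigma\to0$ and $a_1/\sigma=\rho_1\to0$. By Lemma \ref{le2}(i) with $m=1$, it follows that $L^{(1)}\to PC_\chi P$ and $L^{(2)}\to PC_\chi'P$ in trace norm. Hence
\[
R=(L^{(2)}+C_\varepsilon')-(L^{(1)}+C_\varepsilon)
\]
is self-adjoint and block diagonal, and its trace norm can be made arbitrarily small. Let $R_+$ and $R_-$ be its positive and negative parts. The pairs $(L^{(1)},C_\varepsilon+R_+)$ and $(L^{(2)},C_\varepsilon'+R_-)$ have the same sum and meet all the requirements.\hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Theorem \ref{thm3}}. Let $\kappa=\max\{1,\widehat\delta/\delta\}$ and $\eta=16\kappa^2M^4\delta^\nu$. Given $(i,j)$, call $(k,l)$ good if $C_{\varepsilon,ik}$, $C_{\varepsilon,lk}$ and $C_{\varepsilon,lj}$ all vanish. By Lemma \ref{le1}(i), a good candidate is within $\eta$ of $C_{\chi,ij}$. For an exact model, the pair chosen for each diagonal entry is good, and the off-diagonal errors are at most $\widehat\delta\leq\eta/16$.

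In the sparse case at most $3\varpi N<N^2/2$ pairs fail to be good. Every good candidate thus has radius at most $2\eta$, and so does the selected one. The ball around the selected candidate contains a good candidate, so its error is at most $3\eta$. The error of $\widetilde C_\varepsilon$ exceeds that of $\widetilde C_\chi$ by at most $\widehat\delta\leq\eta/16$. This proves (\ref{upper}).\hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Theorem \ref{thm4}}. Gaussian curves with $\E\|X_{it}\|^2\leq1$ satisfy $\E\|X_{it}\|^4\leq3$. Therefore
\[
\E\widehat\delta^{\,2}\leq\sum_{i,j}\E\|\widehat C_{ij}-C_{X,ij}\|_\hs^2\leq3N^2/T.
\]
Both upper bounds follow from (\ref{upper}) with $\delta=T^{-1/2}$.

For the lower bounds let $\alpha=1/\beta\in(1,3)$, so that $0<\gamma<1$ and $\nu=(3-\alpha)/(1+\alpha)$. Let $K$ be finite and admissible, and put $D=N^{2K+2}$. We first show that, for a constant $A_2=A_2(\beta)$,
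\begin{equation}\label{claim}
\sigma\leq D^{-2}\quad\text{and}\quad a_K^{1+\alpha}\leq\frac{T^{-1/2}}{10D^2}\qquad\text{imply}\qquad{\cal R}_{N,T}\geq D^{-A_2}\sigma^2.
\end{equation}

Run the construction from the basic seed. Both factor spaces have dimension at most $D$. The ranges of $\Lambda_i^\ev$ and $\Lambda_i^\od$ lie in a $D$-dimensional subspace of $\HH_i$, with orthogonal projection $P_i$. By Lemmas \ref{le2} and \ref{le3}, there is $c\in(0,1]$ with $c^2\geq8D^{-A_2}$ such that $c\Lambda^\ev$ and $c\Lambda^\od$ are $\beta$-pervasive with constant one. For $w\in\{\ev,\od\}$, define an exact model by
\[
C_\chi^w=c^2L^w,\qquad C^w_{\varepsilon,ii}=D^{-1}P_i-c^2L^w_{ii}.
\]
Since $\|L_{ii}^w\|_\op\leq10N\sigma^2\leq1/(2D)$, we have $C^w_{\varepsilon,ii}\succeq P_i/(2D)$. Both models lie in $\MM(\beta,1,1)$. Their covariances $C_X^w$ have the same finite-dimensional range, on which all eigenvalues are at least $1/(2D)$.

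The diagonal blocks of $C_X^\ev$ and $C_X^\od$ coincide. By Lemma \ref{le2}(ii),
\[
T\|C_X^\ev-C_X^\od\|_\hs^2\leq25\,TN^{2K+3}a_K^{2+2\alpha}\leq25\,TD^2a_K^{2+2\alpha}\leq(2D)^{-2}.
\]
By Lemma \ref{le2}(i), the two values of $C_{\chi,11}$ differ by at least $c^2\sigma^2/2$ in operator norm, and so do those of $C_{\varepsilon,11}$. Fact (C4) now proves (\ref{claim}), for either target.

(i) For small $\sigma$, let $K$ be the last index with $\rho_K\leq1/(4N)$. By (\ref{solve}),
\[
\gamma^K\log(\rho_*/\sigma)=\log(\rho_*/\rho_K)\geq1.
\]
Thus $K=O(\log\log(1/\sigma))$, and $D$ and $(8N)^{K+1}$ are bounded by a fixed power of $\log(1/\sigma)$. From (\ref{energy}), $a_{K+1}=\rho_{K+1}a_K$ and $\rho_{K+1}>1/(4N)$, we obtain
\[
a_K^{3-\alpha}\leq16N^2(8N)^{K+1}\sigma^2.
\]
Hence $10D^2a_K^{1+\alpha}\leq\sigma^{2/\nu}[\log(1/\sigma)]^{A_3}$ for a constant $A_3=A_3(\beta,N)$. Choose $\sigma^{2/\nu}=T^{-1/2}(\log T)^{-A_3-1}$. Both conditions in (\ref{claim}) hold for large $T$, and the lower bound follows.

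(ii) Fix $K$ and let $b_K=(1+\alpha)(1+\gamma+\dots+\gamma^K)$. Take $\sigma=T^{-u}$ with $u>1/(2b_K)$. Since $N=T^{o(1)}$, formula (\ref{solve}) gives $\rho_n=T^{-u\gamma^n+o(1)}$ for $n\leq K$. So $K$ is admissible for large $T$, while $D=T^{o(1)}$ and $a_K^{1+\alpha}=T^{-ub_K+o(1)}$. By (\ref{claim}), ${\cal R}_{N,T}\geq T^{-2u-o(1)}$. As $K\to\infty$, $b_K$ tends to $(1+\alpha)/(1-\gamma)=2/\nu$. Thus $2u$ can be taken arbitrarily close to $\nu/2$.\hfill$\blacksquare$

\medskip
\noindent{\bf Proof of Proposition \ref{prop5}}. Let
\[
\lambda=\max\left\{\delta^{1/2},\ (24M^2\varpi/N)^{1/(2-2\beta)}\right\},\qquad G=2M\lambda^{\beta-1}.
\]
The assertion is trivial if $\lambda>1$. Otherwise $G\geq2$, $6\varpi G^2\leq N$ and $\delta G^2\leq4M^2\lambda^{2\beta}$. The matrix $\Delta=C_\varepsilon-C_\varepsilon'$ has at most $2\varpi$ non-zero entries in each row. Write $\eta=\|\Delta\|_{\max}$.

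Let $h\in\HH_X$ be a sum of two unit vectors, each supported on one series. Apply Step 1 of the proof of Lemma \ref{le1} to both vectors. For every $k$ this gives $g_k\in\HH_k$ with $\|\Lambda^*h-\Lambda_k^*g_k\|\leq2M\lambda^\beta$ and $\|g_k\|\leq G$. Set $v=h-N^{-1}(g_1,\dots,g_N)$. Then
\begin{align*}
\langle C_\chi v,v\rangle&\leq4M^2\lambda^{2\beta},\\
|\langle(C_X'-C_X)v,v\rangle|&\leq\delta(2+G)^2\leq16M^2\lambda^{2\beta},\\
|\langle\Delta v,v\rangle-\langle\Delta h,h\rangle|&\leq(8\varpi G+2\varpi G^2)\eta/N\leq\eta.
\end{align*}
Since $C_\chi+\Delta+(C_X'-C_X)=C_\chi'\succeq0$, we get $-\langle\Delta h,h\rangle\leq20M^2\lambda^{2\beta}+\eta$. Exchanging the two models gives the same bound for $\langle\Delta h,h\rangle$. By polarisation, $4\eta\leq2(20M^2\lambda^{2\beta}+\eta)$, so $\eta\leq20M^2\lambda^{2\beta}$. Finally, $\|C_\chi-C_\chi'\|_{\max}\leq\eta+\delta$.\hfill$\blacksquare$

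\section*{Appendix B: Proofs of technical lemmas}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}

\begin{lemma}\label{le1}
Suppose that Assumption \ref{ass2} holds with $\beta\geq1/3$. Let $\delta\in(0,1]$ and $\kappa\geq1$. Let $\widehat C_{ik},\widehat C_{lk},\widehat C_{lj}$ be any operators within $\kappa\delta$, in operator norm, of $C_{\chi,ik},C_{\chi,lk},C_{\chi,lj}$, and define $\widetilde C^{\,kl}_{\chi,ij}$ by (\ref{est}).

(i) We have $\|\widetilde C^{\,kl}_{\chi,ij}-C_{\chi,ij}\|_\op\leq16\kappa^2M^4\delta^{(3\beta-1)/(1+\beta)}$.

(ii) If the three operators are given without error, then $\widetilde C^{\,kl}_{\chi,ij}h\to C_{\chi,ij}h$ as $\delta\downarrow0$, for every $h\in\HH_j$.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{le1}}. Fix a unit vector $h\in\HH_j$ and put $x=\Lambda_j^*h$.

{\em Step 1: approximating $x$ through series $k$.} This step is valid for all $0<\beta\leq1$ and $\lambda>0$. Define
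\[
g_0=\Lambda_k(S_k+\lambda^2I)^{-1}x,\qquad r_0=x-\Lambda_k^*g_0=\lambda^2(S_k+\lambda^2I)^{-1}x.
\]
Then $\Lambda_kr_0=\lambda^2g_0$, and
\[
e^2:=\|r_0\|^2+\lambda^2\|g_0\|^2=\langle r_0,x\rangle.
\]
By (C1), $x=S_k^{\beta/2}w$ with $\|w\|\leq M$. Let $\mu_w$ be the spectral measure of $S_k^{1/2}$ at $w$. Then
\[
\frac{e^2}{\lambda^{2\beta}}=\int\frac{\lambda^{2-2\beta}s^{2\beta}}{s^2+\lambda^2}\,\mu_w(ds).
\]
The integrand is at most one. If $\beta<1$, it tends to zero for every $s\geq0$ as $\lambda\to0$. Hence
\begin{equation}\label{ebound}
e\leq M\lambda^\beta,\qquad\text{and}\quad e=o(\lambda^\beta)\ \text{ if }\beta<1.
\end{equation}
We have $\|r_0\|\leq e$, $\|g_0\|\leq e/\lambda$ and $\|\Lambda_kr_0\|\leq\lambda e$. By (\ref{holder}),
\begin{equation}\label{instr}
\|\Lambda_lr_0\|\leq M(\lambda e)^\beta e^{1-\beta}=M\lambda^\beta e.
\end{equation}

{\em Step 2: the regularised solution.} From now on let $\lambda=\delta^{1/(1+\beta)}$. We have $\widetilde C^{\,kl}_{\chi,ij}h=\widehat C_{ik}g$, where $g$ minimises
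\[
\Phi(g)=\left(\|\widehat C_{lj}h-\widehat C_{lk}g\|^2+\delta^2\|g\|^2\right)^{1/2}.
\]
Since $C_{\chi,lj}h-C_{\chi,lk}g_0=\Lambda_lr_0$ and $\delta\|g_0\|\leq\lambda^\beta e$, inequality (\ref{instr}) gives
\[
\Phi(g)\leq\Phi(g_0)\leq M\lambda^\beta e+\kappa\delta(1+\|g_0\|)+\delta\|g_0\|\leq\tau:=\kappa\delta+3\kappa M\lambda^\beta e.
\]
Put $r=x-\Lambda_k^*g$. As $\tau\geq\delta$, it follows that
\begin{equation}\label{gr}
\|g\|\leq\frac\tau\delta,\qquad1+\|g\|\leq\frac{2\tau}\delta,\qquad\|\Lambda_lr\|\leq\tau+\kappa\delta(1+\|g\|)\leq3\kappa\tau.
\end{equation}

{\em Step 3: closing the estimate.} The residual $r$ need not be small, but its norm is controlled by $p=\max\{\|\Lambda_ir\|,\|\Lambda_jr\|,\|\Lambda_kr\|\}$. Indeed,
\[
\|r\|^2=\langle\Lambda_jr,h\rangle-\langle\Lambda_kr,g\rangle\leq2p\tau/\delta.
\]
Conversely, by (\ref{holder}) and (\ref{gr}),
\[
p^2\leq M^2\|\Lambda_lr\|^{2\beta}\|r\|^{2-2\beta}\leq M^2(3\kappa\tau)^{2\beta}(2p\tau/\delta)^{1-\beta}.
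\]
Thus $p^{1+\beta}\leq M^2(3\kappa\tau)^{1+\beta}\delta^{\beta-1}$, and so $p\leq3\kappa M^2\tau\lambda^{\beta-1}$. Now
\[
\widehat C_{ik}g-C_{\chi,ij}h=-\Lambda_ir+(\widehat C_{ik}-C_{\chi,ik})g.
\]
Its norm is therefore at most
\begin{equation}\label{final}
p+\kappa\tau\leq4\kappa M^2\tau\lambda^{\beta-1}=4\kappa^2M^2\left(\lambda^{2\beta}+3M\lambda^{2\beta-1}e\right).
\end{equation}
By (\ref{ebound}) and $\lambda\leq1$, this is at most $16\kappa^2M^4\lambda^{3\beta-1}$. This proves (i), and also (ii) when $\beta>1/3$. When $\beta=1/3$, the second part of (\ref{ebound}) shows that (\ref{final}) tends to zero.\hfill$\blacksquare$

\bigskip
We next describe the construction behind the negative results. It adds blocks of factors to two models in turn. Every series is given a weak loading on each new block, which makes the model pervasive. This creates unwanted covariances between the series. They are reproduced in the other model by the next block.

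Fix $N\geq3$, $\alpha>1$ and $\sigma>0$, and let $\gamma=(\alpha-1)/2$. Define the scales
\begin{equation}\label{scales}
\rho_0=\sigma,\qquad\rho_{n+1}=\sqrt{8N}\,\rho_n^\gamma,\qquad a_n=\rho_0\rho_1\cdots\rho_n,\qquad a_{-1}=1.
\end{equation}
Multiplying these relations gives
\begin{equation}\label{energy}
a_{n+1}^2=(8N)^{n+1}\sigma^2a_n^{\alpha-1},\qquad n\geq-1.
\end{equation}
Call $K\in\{0,1,\dots,\infty\}$ {\em admissible} if $\rho_n\leq1/(4N)$ for all integers $0\leq n\leq K$. Below, level indices are integers in this range.

A {\em seed} is a Euclidean space $E_0$ of dimension $d$, with operators $\Gamma_i:E_0\to\HH_i$ of norm at most one. The {\em basic seed} has $E_0={\mathbb R}$, $\Gamma_1s=sh_1$ for a unit vector $h_1\in\HH_1$, and $\Gamma_i=0$ for $i>1$.

Let $E_{n+1}$ be the direct sum of copies of $E_n$ indexed by the ordered pairs $(i,j)$ with $i\neq j$. Thus $\dim E_n\leq dN^{2n}$. For $f=(f^{ij})\in E_{n+1}$, define
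\[
U_if=\sum_{j\neq i}f^{ij},\qquad V_if=\sum_{j\neq i}f^{ji}.
\]
These maps from $E_{n+1}$ to $E_n$ have norm at most $\sqrt N$, and
\begin{equation}\label{UV}
U_iU_j^*=V_iV_j^*=0,\qquad U_iV_j^*=V_iU_j^*=I\qquad(i\neq j).
\end{equation}

As $\HH_i$ is infinite-dimensional, there are isometries $J_{in}:E_n\to\HH_i$ whose ranges are orthogonal to each other and to the range of $\Gamma_i$. Let $\Pi_i$ be the projection onto the closed span of the ranges of the $J_{in}$. Define operators from $E_n$ to $\HH_i$ by $Q_{i0}=\sigma\Gamma_i$ and
\begin{equation}\label{rec}
W_{in}=Q_{in}+a_n^\alpha J_{in},\qquad
Q_{i,n+1}=a_{n+1}J_{in}U_i+\frac{a_n^\alpha}{a_{n+1}}\left(Q_{in}+\tfrac12a_n^\alpha J_{in}\right)V_i.
\end{equation}
The two sets of standardised loadings are
\begin{equation}\label{models}
\Lambda_i^\ev f=\sum_{n\ {\rm even}}W_{in}f_n,\qquad\Lambda_i^\od f=\sum_{n\ {\rm odd}}W_{in}f_n,
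\end{equation}
defined on the direct sums of the $E_n$ with $n$ even and odd, respectively. For $w\in\{\ev,\od\}$, write $L^w_{ij}=\Lambda_i^w(\Lambda_j^w)^*$.

\begin{lemma}\label{le2}
Let $K$ be admissible and $w\in\{\ev,\od\}$.

(i) For each $m$, $\sum_{n\geq m}\|W_{in}\|_\hs^2\leq10dN^{2m+1}a_m^2$. For the basic seed, $\|L^\ev_{11}-L^\od_{11}\|_\op\geq\sigma^2/2$.

(ii) Let $i\neq j$. If $K=\infty$, then $L^\ev_{ij}-L^\od_{ij}=\sigma^2\Gamma_i\Gamma_j^*$. If $K<\infty$, the two sides differ by at most $5(dN^{2K+1})^{1/2}a_K^{1+\alpha}$ in Hilbert--Schmidt norm.

(iii) There is a constant $A_\alpha$, depending only on $\alpha$, such that for all $i,j$ and $f$,
\[
\|\Lambda_i^wf\|\leq A_\alpha\sqrt N\,\|\Pi_j\Lambda_j^wf\|^{1/\alpha}\|f\|^{1-1/\alpha}.
\]

(iv) If $K=\infty$ and $\rho_n\to0$, then $\Lambda_i^w=B_iC_F^{1/2}$, where $C_F$ is trace class, each $B_i$ is Hilbert--Schmidt, and each $\Pi_iB_i$ is injective.
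\end{lemma}

\noindent{\bf Proof of Lemma \ref{le2}}. Applying (\ref{energy}) twice gives
\begin{equation}\label{theta}
\theta_n:=\frac{\sqrt N\,a_n^{1+\alpha}}{a_{n+1}^2}=\frac{a_{n-1}^{\alpha-1}}{8\sqrt N}\leq\frac18.
\end{equation}
If $\|Q_{in}\|_\op\leq2\sqrt Na_n$, then (\ref{rec}) and $a_n^\alpha\leq a_n$ imply
\[
\|Q_{i,n+1}\|_\op\leq\sqrt Na_{n+1}+\theta_na_{n+1}\left(2\sqrt N+\tfrac12\right)\leq2\sqrt Na_{n+1}.
\]
By induction,
\begin{equation}\label{norms}
\|Q_{in}\|_\op\leq2\sqrt Na_n,\qquad\|W_{in}\|_\op\leq3\sqrt Na_n.
\end{equation}

(i) We have $\|W_{in}\|_\hs^2\leq9dN^{2n+1}a_n^2$. Successive bounds have ratio at most $1/16$, which proves the first assertion. For the basic seed,
\[
\langle L^\ev_{11}h_1,h_1\rangle\geq\|W_{10}^*h_1\|^2=\sigma^2,\qquad\|L^\od_{11}\|_\op\leq9N\sum_{n\geq1}a_n^2\leq\frac{10N\sigma^2}{(4N)^2}\leq\frac{\sigma^2}2.
\]

(ii) For $i\neq j$ and $n<K$, equations (\ref{UV}) and (\ref{rec}) give
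\[
Q_{i,n+1}Q_{j,n+1}^*=a_n^\alpha\left(J_{in}Q_{jn}^*+Q_{in}J_{jn}^*+a_n^\alpha J_{in}J_{jn}^*\right)=W_{in}W_{jn}^*-Q_{in}Q_{jn}^*.
\]
The alternating sum therefore telescopes. For finite $m\leq K$,
\[
\sum_{n=0}^m(-1)^nW_{in}W_{jn}^*=\sigma^2\Gamma_i\Gamma_j^*+(-1)^ma_m^\alpha\left(J_{im}Q_{jm}^*+Q_{im}J_{jm}^*+a_m^\alpha J_{im}J_{jm}^*\right).
\]
By (\ref{norms}), the last term has Hilbert--Schmidt norm at most $5(dN^{2m+1})^{1/2}a_m^{1+\alpha}$. Take $m=K$ if $K$ is finite. Otherwise let $m\to\infty$, in which case this bound tends to zero.

(iii) The range of $Q_{jn}$ lies in the sum of the ranges of $\Gamma_j,J_{j0},\dots,J_{j,n-1}$. Hence $J_{jm}^*W_{jn}$ equals $0$ for $n<m$, equals $a_m^\alpha I$ for $n=m$, and equals $J_{jm}^*Q_{jn}$ for $n>m$. For $n>m$, recursion (\ref{rec}) gives
\[
J_{jm}^*Q_{j,n+1}=\frac{a_n^\alpha}{a_{n+1}}J_{jm}^*Q_{jn}V_j,\qquad\text{so}\qquad\frac{\|J_{jm}^*Q_{j,n+1}\|_\op}{a_{n+1}}\leq\theta_n\frac{\|J_{jm}^*Q_{jn}\|_\op}{a_n}.
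\]
Starting from (\ref{norms}) at level $m+1$ and using (\ref{theta}), we find that for $n\geq m+2$,
\begin{equation}\label{tri}
\|J_{jm}^*W_{jn}\|_\op\leq2\sqrt N\,\theta_{m+1}\cdots\theta_{n-1}\,a_n\leq\tfrac14\,8^{-(n-m-2)}a_m^{\alpha-1}a_n.
\end{equation}

Let $\|f\|=1$ and $\epsilon=\|\Pi_j\Lambda_j^wf\|$. Put $z_n=a_n\|f_n\|$ for $n$ of the parity $w$, and $z_n=0$ otherwise. Let $Z=\sum_nz_n$, which is finite. If $m$ has the parity $w$, then level $m+1$ belongs to the other model. Consequently
\[
J_{jm}^*\Lambda_j^wf=a_m^\alpha f_m+\sum_{n\geq m+2}J_{jm}^*W_{jn}f_n,
\]
where the sum is over $n$ of the same parity. The left side has norm at most $\epsilon$. Multiplying by $a_m^{1-\alpha}$ and using (\ref{tri}), we obtain
\begin{equation}\label{zrec}
z_m\leq a_m^{1-\alpha}\epsilon+\frac14\sum_{n\geq m+2}8^{-(n-m-2)}z_n.
\end{equation}
Also $z_m\leq a_m$. Summing over $m$ gives
\[
Z\leq\sum_m\min\{a_m,\ a_m^{1-\alpha}\epsilon\}+\frac27Z.
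\]
Split the sum according to whether $a_m\leq\epsilon^{1/\alpha}$. Since $a_{m+1}\leq a_m/12$, each part is bounded by a geometric series whose largest term is at most $\epsilon^{1/\alpha}$, with ratios $1/12$ and $12^{1-\alpha}$. So $Z$ is at most $\epsilon^{1/\alpha}$ times a constant depending only on $\alpha$. Finally, $\|\Lambda_i^wf\|\leq3\sqrt NZ$ by (\ref{norms}).

(iv) Let $C_F$ act on $E_n$ as $a_nI$, and let $B_i$ act on $E_n$ as $a_n^{-1/2}W_{in}$. Since $\rho_n\to0$, we have $\sum_nN^{2n}a_n<\infty$. So $C_F$ is trace class and, by (\ref{norms}), $B_i$ is Hilbert--Schmidt. After identifying the factor space with $L^2[0,1]$, $B_i$ is an integral operator with a square-integrable kernel.

Suppose that $\Pi_jB_j\phi=0$, and put $f_n=a_n^{-1/2}\phi_n$. Then $Z=\sum_na_n^{1/2}\|\phi_n\|$ is finite, so $\sum_nW_{jn}f_n$ converges absolutely to $B_j\phi$. The derivation of (\ref{zrec}) applies with $\epsilon=0$ and gives $Z\leq2Z/7$. Hence $\phi=0$.\hfill$\blacksquare$

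\begin{lemma}\label{le3}
Suppose that $\|\Lambda_i\|_\op\leq1$ for all $i$, and that (\ref{holder}) holds for all $i,j$ with exponent $\beta_0\in(0,1)$ and constant $M_0\geq1$.

(i) For $0<\beta<\beta_0$, condition (\ref{perv}) holds with $M=2M_0(1-4^{\beta-\beta_0})^{-1/2}$.

(ii) If the factor space has dimension at most $D$, then (\ref{perv}) holds with $\beta=\beta_0$ and $M=2M_0\sqrt D$.

In either case, multiplying the loadings by $c\leq M^{-1/(1-\beta)}$, $c>0$, makes (\ref{perv}) hold with constant one.
\end{lemma}

\noindent{\bf Proof of Lemma \ref{le3}}. Let $f^{(m)}$ be the spectral projection of $f$, with respect to $S_j^{1/2}$, on the interval $(2^{-m-1},2^{-m}]$, $m\geq0$. The remaining component of $f$ lies in the kernel of $\Lambda_j$, and hence in that of $\Lambda_i$. For $\beta\leq\beta_0$,
\[
\|\Lambda_if^{(m)}\|\leq M_02^{-m\beta_0}\|f^{(m)}\|\leq2M_02^{-m(\beta_0-\beta)}\|S_j^{\beta/2}f^{(m)}\|.
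\]
Sum over $m$ and apply the Cauchy--Schwarz inequality, noting that in case (ii) at most $D$ terms are non-zero. This gives $\|\Lambda_if\|\leq M\|S_j^{\beta/2}f\|$, which is (\ref{perv}). The last assertion follows from $c^2S_i\preceq c^{2-2\beta}M^2(c^2S_j)^\beta$.\hfill$\blacksquare$

\section*{Appendix C: Operator inequalities and a testing bound}

\noindent{\bf (C1)} If $A$ and $B$ are bounded operators on a common domain with $A^*A\preceq M^2B^*B$, then $A=RB$ for an operator $R$ with $\|R\|_\op\leq M$ (Douglas, 1966).

\medskip
\noindent{\bf (C2)} If $S\succeq0$ and $0<\beta\leq1$, then $\|S^{\beta/2}f\|\leq\|S^{1/2}f\|^\beta\|f\|^{1-\beta}$. This is H\"older's inequality for the spectral measure.

\medskip
\noindent{\bf (C3)} If $0\preceq A\preceq B$ and $0<\beta\leq1$, then $A^\beta\preceq B^\beta$ (the L\"owner--Heinz inequality). For any $A,B\succeq0$, $\|A^{1/2}-B^{1/2}\|_\op\leq\|A-B\|_\op^{1/2}$.

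\medskip
\noindent{\bf (C4)} Let $C_0,C_1\succeq\mu I$ be covariance matrices, with $\mu>0$ and $T\|C_0-C_1\|_\hs^2\leq\mu^2$. Suppose that a parameter takes values at distance $s$ under the two corresponding centred Gaussian laws. Then every estimator based on $T$ independent observations has expected error at least $s/4$ under one of them.

Indeed, the two Kullback--Leibler divergences between the laws of the sample add up to $(T/2)\|C_1^{-1/2}(C_0-C_1)C_0^{-1/2}\|_\hs^2\leq1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. The two expected errors then add up to at least $s/2$, by Le Cam's two-point argument (Tsybakov, 2009, Chapter 2).

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item Anderson, T. W. and Rubin, H. (1956). Statistical inference in factor analysis. {\em Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability} 5, 111--150.
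\item Bai, J. and Ng, S. (2002). Determining the number of factors in approximate factor models. {\em Econometrica} 70, 191--221.
\item Chamberlain, G. and Rothschild, M. (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. {\em Econometrica} 51, 1281--1304.
\item Constantin, P., E, W. and Titi, E. S. (1994). Onsager's conjecture on the energy conservation for solutions of Euler's equation. {\em Communications in Mathematical Physics} 165, 207--209.
\item Darolles, S., Fan, Y., Florens, J.-P. and Renault, E. (2011). Nonparametric instrumental regression. {\em Econometrica} 79, 1541--1565.
\item Douglas, R. G. (1966). On majorization, factorization, and range inclusion of operators on Hilbert space. {\em Proceedings of the American Mathematical Society} 17, 413--415.
\item Engl, H. W., Hanke, M. and Neubauer, A. (1996). {\em Regularization of Inverse Problems}. Kluwer.
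\item Fan, J., Liao, Y. and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. {\em Journal of the Royal Statistical Society, Series B} 75, 603--680.
\item Guo, S., Qiao, X., Wang, Q. and Wang, Z. (2025). Factor modeling for high-dimensional functional time series. {\em Journal of Business \& Economic Statistics}, doi:10.1080/07350015.2025.2505493.
\item Hall, P. and Horowitz, J. L. (2005). Nonparametric methods for inference in the presence of instrumental variables. {\em Annals of Statistics} 33, 2904--2929.
\item Hallin, M., Nisol, G. and Tavakoli, S. (2023). Factor models for high-dimensional functional time series I: Representation results. {\em Journal of Time Series Analysis} 44, 578--600.
\item H\"ormann, S. and Kokoszka, P. (2010). Weakly dependent functional data. {\em Annals of Statistics} 38, 1845--1884.
\item Isett, P. (2018). A proof of Onsager's conjecture. {\em Annals of Mathematics} 188, 871--963.
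\item Leng, C., Li, D., Shang, H. L. and Xia, Y. (2024). Covariance function estimation for high-dimensional functional time series with dual factor structures. arXiv:2401.05784.
\item Li, D., Qiao, X. and Wang, Z. (2023). Factor-guided estimation of large covariance matrix function with conditional functional sparsity. arXiv:2311.02450, revised version.
\item Madansky, A. (1964). Instrumental variables in factor analysis. {\em Psychometrika} 29, 105--113.
\item Miao, W., Geng, Z. and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. {\em Biometrika} 105, 987--993.
\item Mishra, A., Tan, K. M. and Hsing, T. (2026). funFMC: Overlapping clustering for functional data. arXiv:2607.13197.
\item Nash, J. (1954). $C^1$ isometric imbeddings. {\em Annals of Mathematics} 60, 383--396.
\item Nemirovsky, A. S. and Yudin, D. B. (1983). {\em Problem Complexity and Method Efficiency in Optimization}. Wiley.
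\item Spearman, C. (1904). ``General intelligence,'' objectively determined and measured. {\em American Journal of Psychology} 15, 201--292.
\item Tavakoli, S., Nisol, G. and Hallin, M. (2023). Factor models for high-dimensional functional time series II: Estimation and forecasting. {\em Journal of Time Series Analysis} 44, 601--621.
\item Tsybakov, A. B. (2009). {\em Introduction to Nonparametric Estimation}. Springer.
\end{list}

\end{document}
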